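# The Optimal Remainder for Robust Satisficing

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Xu and Zhan (2024) bound the generalization error of Robust Satisficing (RS), and the length of a confidence interval for the optimal loss $J^*$, by a multiple of $\epsilon J^*+Lr_N$. Here $\epsilon$ is the tolerance rate, $L$ is the Lipschitz constant of the loss, and the remainder $r_N$ bounds the Wasserstein error of the empirical distribution. We determine the smallest remainder that such a guarantee can have at a fixed confidence level. It is the fixed point of a partial transport cost. It decreases with the tolerance rate and can be polynomially smaller than the Wasserstein error, or zero. RS attains it. Conversely, near every distribution on every Polish space, and at every sample size, no decision rule and no estimator of $J^*$ can improve the resulting guarantee by more than a universal constant. We also determine the optimal term for distribution shift and compute the remainder for the uniform distribution in every dimension.

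## 1 Introduction

Robust methods protect a decision against the gap between the data and the distribution on which the decision is used. Distributionally Robust Optimization (DRO) does this by minimizing the worst expected loss over a Wasserstein ball (Mohajerin Esfahani and Kuhn, 2018). The RS model of Long et al. (2023) replaces the ball by a reference value $\tau$:

$$
k_\tau=\min\Big\{k\ge0:\ \exists x\in\mathcal X,\ \ \mathbb E_Q[h(x,\xi)]-\tau\le k\,d_W(Q,\hat P_N)\ \text{ for all }Q\Big\}.\tag{1}
$$

Here $h$ is the loss, $\hat P_N$ is the empirical distribution of $N$ samples from $P^*$, and $d_W$ is the type-1 Wasserstein distance.

Li et al. (2024) take $\tau$ to be $1+\epsilon$ times the smallest empirical loss. For losses that are $L$-Lipschitz in $\xi$, they obtain a two-sided confidence interval for $J^*$ and the generalization error bound

$$
\epsilon J^*+(2+\epsilon)Lr_N,\tag{2}
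$$

where $r_N$ is a high-probability bound on $d_W(P^*,\hat P_N)$. They leave lower bounds open. In (2) the tolerance appears only as a cost, and the remainder is the same for every $\epsilon$.

Li et al. (2026) obtain dimension-free upper bounds for RS when the loss class has a finite entropy integral. The available lower bounds concern neighboring problems. Guigues et al. (2017) give parametric lower bounds on confidence intervals for optimal values. Niles-Weed and Rigollet (2022) treat one particular optimal value, the Wasserstein distance, in the worst case and up to logarithms. For estimating the distribution itself, there are worst-case bounds (Singh and Póczos, 2018) and local bounds that are tight up to polylogarithmic factors (Feldman et al., 2024). For linear objectives with Gaussian observations, Yang and Yuan (2026) show that the Gaussian width determines the minimax regret. These results do not answer the following question.

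> *Given a distribution, a sample size and a tolerance rate, what is the smallest remainder that any method can guarantee?*

### 1.1 Contributions

1) We define a remainder $r_N(\epsilon;P)\le\mathbb E\,d_W(P,\hat P_N)$ and show that RS attains it, both for its confidence interval and for its generalization error (Theorem 1).

2) Our main result is a matching lower bound near **every** $P$ and for **every** $N$ (Theorem 2). It applies to all decision rules and, separately, to all estimators of $J^*$. The constants are universal: no logarithm or dependence on dimension is lost. To our knowledge this is new even for $\epsilon=0$.

3) Under distribution shift, we replace the Wasserstein distance by a smaller quantity and show that it is optimal for every pair of distributions (Theorem 4).

4) We compute the remainder on the cube (Theorem 5). On the line, the tolerance improves $N^{-1/2}$ to $1/(\epsilon N)$. In dimension $m\ge3$, no method improves on $N^{-1/m}$.

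## 2 Set up

Let $(\Xi,d)$ be a Polish metric space, such as $\mathbb R^m$. All distributions have a finite first moment, and $Pf=\int f\,dP$. The optimal loss and the generalization error under $Q$ are

$$
J^*(Q)=\min_{x\in\mathcal X}\mathbb E_Q[h(x,\xi)],\qquad R(Q,x)=\mathbb E_Q[h(x,\xi)]-J^*(Q).
$$

Write $J^*=J^*(P^*)$, $\hat J=J^*(\hat P_N)$ and $\tau_\epsilon=(1+\epsilon)\hat J$. Let $\hat x_N$ solve (1) with $\tau=\tau_\epsilon$. We assume that these minima are attained.

### 2.1 The Remainder

For $0\le b\le\infty$, let $\mathcal F_b(P)$ be the set of nonnegative 1-Lipschitz functions with $Pf\le b$. With $\hat P_N$ drawn from $P$, define

$$
\psi_N(b;P)=\mathbb E\sup_{f\in\mathcal F_b(P)}(P-\hat P_N)f,\qquad
r_N(\epsilon;P)=\inf\{r>0:\ \psi_N(r/\epsilon;P)\le r\},
$$

where $r/0=\infty$. The function $\psi_N$ is concave and nondecreasing, and $0\le\psi_N(b)\le b$. Hence $r_N(\epsilon;P)$ is nonincreasing in $\epsilon$ and vanishes for $\epsilon\ge1$. When positive, it solves $\psi_N(r/\epsilon)=r$. At zero tolerance, $r_N(0;P)=\mathbb E\,d_W(P,\hat P_N)$.

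Fixed points of this kind are a standard tool for upper bounds (Bartlett et al., 2005), and multiplicative slack is known to permit faster rates (Lecué and Mendelson, 2012). The main work here is to show that this fixed point is also a lower bound.

### 2.2 Reformulation

For finite measures with $\mu(\Xi)\le\nu(\Xi)$, let $\mathsf T(\mu,\nu)$ be the least cost $\int d(x,y)\,d\pi$ of a plan $\pi$ whose first marginal is $\mu$ and whose second marginal is at most $\nu$. For $0<b<\infty$, duality (Appendix B.1) gives

$$
\sup_{f\in\mathcal F_b(P)}(P-\hat P_N)f=\min_{0\le\lambda\le1}\big\{\lambda b+\mathsf T((1-\lambda)P,\hat P_N)\big\}.\tag{3}
$$

Thus a fraction $\lambda$ of $P$ may be discarded at price $\lambda b$, and the rest is transported with spare capacity.

## 3 Statistical Properties

**Assumption 1.** The loss $h(x,\xi)$ is nonnegative and $L$-Lipschitz in $\xi$ for every $x$.

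Nonnegativity ensures that the reference value $\tau_\epsilon$ is feasible. We need no exponential tail condition.

### 3.1 Confidence Intervals and Generalization Error

**Theorem 1 (Upper bound).** *Suppose Assumption 1 holds. Let $\beta\in(0,1)$, $\epsilon\in[0,1]$, $\kappa\in[0,\beta/4]$ and $r\ge r_N(\kappa;P^*)$. With probability at least $1-\beta$,*

$$
\Big(1-\frac{2\kappa}\beta\Big)\hat J-\frac{2Lr}\beta\ \le\ J^*\ \le\ \mathbb E_{P^*}[h(\hat x_N,\xi)]\ \le\ \Big(1+\frac{4\kappa}\beta\Big)\tau_\epsilon+\frac{2k_{\tau_\epsilon}r}\beta,
$$

*and this interval has length at most $(3\epsilon+9\kappa/\beta)J^*+11Lr/\beta$.*

In particular, if $\epsilon\le\beta/4$, both the length and $R(P^*,\hat x_N)$ are at most $\frac{12}{\beta}\big(\epsilon J^*+L\,r_N(\epsilon;P^*)\big)$. The theorem also covers $\epsilon=0<\kappa$. The gain therefore comes from the multiplicative form of the guarantee and is shared by empirical risk minimization.

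### 3.2 Lower Bounds at Every Distribution

A lower bound must involve several distributions, since a method could otherwise be told the truth. We use distributions that contain half of $P$ and whose own remainder is no larger than that of $P$, up to constants.

**Theorem 2 (Lower bound).** *There are universal constants $c>0$ and $C\ge1$ with the following property. Let $P$ be any distribution, let $N\ge1$, $L>0$ and $\epsilon\ge0$, and suppose $r=r_N(\epsilon;P)>0$. Put*

$$
\mathcal N=\{Q:\ Q\ge P/2,\ \ r_N(C\epsilon;Q)\le Cr\}.
$$

*There are a finite family $\mathcal Q\subset\mathcal N$ and two losses satisfying Assumption 1. Each loss is linear in $x$ on a finite-dimensional simplex and has $\epsilon J^*(Q)\le CLr$ for all $Q\in\mathcal Q$. Moreover:*

*(a) For the first loss, every decision rule $\check x$ based on $N$ samples satisfies*

$$\max_{Q\in\mathcal Q}\ \Pr\nolimits_Q\{R(Q,\check x)\ge cLr\}\ge1/2000.$$

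*(b) For the second loss, every estimator $\check J$ based on $N$ samples satisfies*

$$\max_{Q\in\mathcal Q}\ \Pr\nolimits_Q\{|\check J-J^*(Q)|\ge cLr\}\ge1/2000.$$

*The rule and the estimator may be randomized and may know $P$, $\mathcal Q$ and the loss.*

Applying Theorem 1 with $\kappa=C\epsilon$, and Theorem 2(b) to the midpoint of an interval, answers our question.

**Corollary 3 (Optimal guarantee).** *In the setting of Theorem 2, fix $\beta<1/2000$ and let $\epsilon\le\beta/(4C)$. For every $Q\in\mathcal N$ and every loss satisfying Assumption 1, with probability at least $1-\beta$, RS gives a generalization error and an interval containing $J^*(Q)$ that are both of size at most*

$$\frac{12C}{\beta}\big(\epsilon J^*(Q)+Lr\big).$$

*No method can make either guarantee with $12C/\beta$ replaced by a constant smaller than $c/(1+C)$.*

**Remark 1.** The neighborhood cannot be restricted to bounded density ratios, as it is in Feldman et al. (2024). If $P$ is standard Gaussian on $\mathbb R^m$ and $Q\le2P$, then $d_W(P,Q)\le\sqrt{2\log2}$ by Talagrand's (1996) transport inequality. A method that uses $P$ and ignores the data then has error $O(L)$, whereas $r_N(0;P)\to\infty$ as $m\to\infty$.

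The proof of Theorem 2 mixes a small random atomic component into $P$. The data reveal only a small fraction of its atoms. The next lemma shows that so small a fraction is of little use.

**Lemma 1 (Square-root growth).** *Fix $P$, $N$ and $b\in(0,\infty]$, and put $\epsilon=\psi_N(b;P)/b$. Let $S_0=S_0'=0$ and*

$$
S_n=n\,\mathbb E\sup_{f\in\mathcal F_b(P)}(P-\hat P_n)f,\qquad S_n'=n\,\mathbb E\sup_{f\in\mathcal F_b(P)}(\hat P_n-P)f.
$$

*For $0\le n\le N$,*

$$
S_n\le7\sqrt{n/N}\,S_N,\qquad S_n+S_n'\le\big(21\sqrt{n/N}+300\epsilon\big)(S_N+S_N').
$$

For $b=\infty$, the closest earlier result is the steady-decay bound of Boedihardjo (2025), which compares the Wasserstein error with quantization errors and loses a factor $\sqrt{\log N}$. We need a bound without that loss and with the constraint $Pf\le b$.

To hide the optimal value in part (b), we keep only a random subtree of a generic chaining tree of decisions. Its analysis uses the soft covering method of information theory (Wyner, 1975; Cuff, 2013).

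## 4 Guarantees under Distribution Shift

Now the data come from $P^*$ and the decision is evaluated under $\tilde P$. Define

$$
\rho_\epsilon=\mathsf T\big(\tilde P,(1+\epsilon)P^*\big)+\mathsf T\big(P^*,(1+\epsilon)\tilde P\big).
$$

Each term is the relaxed Wasserstein distance of Wu et al. (2019). We have $\rho_\epsilon\le2d_W(P^*,\tilde P)$, and $\rho_\epsilon=0$ when the density ratio lies in $[1/(1+\epsilon),1+\epsilon]$.

**Theorem 4 (Distribution shift).** *Suppose Assumption 1 holds and $\epsilon\le\beta/4$. With probability at least $1-\beta$,*

$$
R(\tilde P,\hat x_N)\le\frac{21}\beta\big(\epsilon J^*(\tilde P)+L\,r_N(\epsilon;P^*)\big)+5L\rho_\epsilon.
$$

*Conversely, let $\epsilon\le1$ and let $P^*,\tilde P$ be any pair with $\rho_\epsilon>0$. There is a loss satisfying Assumption 1 such that every rule $\check x$ using data from $P^*$ has, for some target $Q\in\{P^*,\tilde P\}$,*

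$$\Pr\big\{R(Q,\check x)\ge(\epsilon J^*(Q)+L\rho_\epsilon)/14\big\}\ge1/2.$$

## 5 Examples

Let $U$ be uniform on $[0,1]^m$. Let $\omega(n)$ equal $n^{-1/2}$, $\sqrt{\log(n+1)/n}$ or $n^{-1/m}$ according as $m=1$, $m=2$ or $m\ge3$. Classically, $\mathbb E\,d_W(U,\hat U_n)\asymp_m\omega(n)$ (Dudley, 1969; Ajtai et al., 1984).

**Theorem 5 (The cube).** *Let $K=\min\{N,\epsilon^{-2}\}$. If $K$ exceeds a constant depending only on $m$, then*

$$r_N(\epsilon;U)\asymp_m(K/N)^{1/m}\,\omega(K).$$

*Table 1. Orders of the remainder for small $\epsilon\ge N^{-1/2}$.*

| Dimension | Wasserstein remainder | Optimal remainder |
|---|---|---|
| $m=1$ | $N^{-1/2}$ | $1/(\epsilon N)$ |
| $m=2$ | $\sqrt{\log N/N}$ | $\sqrt{\log(1/\epsilon)/N}$ |
| $m\ge3$ | $N^{-1/m}$ | $N^{-1/m}$ |

The gain on the line parallels the benefit of excess supply in spatial matching (Akbarpour et al., 2022).

**Remark 2.** The remainder can vanish in any dimension. Suppose $P$ consists of $M$ atoms with masses $p_i\ge p$. Then $(P-\hat P_N)f\le Pf\cdot\max_i(1-\hat p_i/p_i)$ for $f\ge0$. The sub-Gaussian lower tail of the binomial gives $\psi_N(b)\le b\sqrt{2\log M/(Np)}$. Hence $r_N(\epsilon;P)=0$ once $N\ge2\log M/(p\epsilon^2)$.

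**Remark 3.** On the unit square, Theorems 2 and 5 with $\epsilon=N^{-1/4}$ give problems with $J^*=o(L)$ on which every rule has worst-case expected error $\Omega(L\sqrt{\log N/N})$. So the $O(LN^{-1/2})$ bound that Li et al. (2024) state for tolerance $N^{-1/2}$ cannot hold uniformly over losses and distributions when $m=2$. The concentration inequality they invoke excludes that dimension.

## 6 Conclusions

The Wasserstein remainder in the RS guarantees can be lowered to $r_N(\epsilon;P)$. Up to universal constants in $\epsilon$ and in the remainder, no method can lower it further. The lower bounds are worst-case over Lipschitz losses, and the hard loss depends on $P$, $N$ and $\epsilon$. A particular loss may admit faster rates, as in Li et al. (2026). We have not optimized the constants or the dependence on $\beta$.

## A Key Propositions

Throughout, $\sigma$ is a vector of independent uniform signs unless another law is specified.

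**Proposition 1.** *If $\mu(\Xi)\le\nu(\Xi)$, then $\mathsf T(\mu,\nu)$ is attained and equals $\sup\{\mu f-\nu f:\ f\ge0,\ f\text{ is 1-Lipschitz}\}$.*

*Proof.* Every feasible plan bounds the supremum from above. For the converse, add to $\mu$ a dummy point of mass $\nu(\Xi)-\mu(\Xi)$ from which transport is free, and apply Kantorovich duality (Villani, 2009, Theorem 5.10). Normalize a feasible dual pair $(u,v)$ so that $u$ vanishes at the dummy point. Then $v\le0$. The function $f(x)=\inf_y\{d(x,y)-v(y)\}$ is nonnegative and 1-Lipschitz, and $u\le f\le-v$. ∎

The next statement combines Bednorz and Latała (2014, Theorem 1.1) with the majorizing measure theorem (Talagrand, 2014, Theorem 2.4.1).

**Proposition 2.** *There is a universal $C_0\ge1$ such that the following holds. Let $T\subset\mathbb R^n$ be finite, and put $w(T)=\mathbb E\max_{t\in T}\langle\sigma,t\rangle$. There are decompositions $t=u(t)+v(t)$ and successively finer partitions $\mathcal A_l$ of $T$, with $|\mathcal A_l|\le2^{2^l}$, such that for every $t\in T$,*

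$$
\|u(t)\|_1\le C_0w(T),\qquad\sum_{l\ge0}2^{l/2}\operatorname{diam}_2v(H_l(t))\le C_0w(T).
$$

*Here $H_l(t)$ is the cell of $\mathcal A_l$ containing $t$.*

**Proposition 3 (Bonami, 1970).** *For $g:\{\pm1\}^n\to\mathbb R$ with Fourier–Walsh coefficients $\hat g(I)$, and $0\le\theta\le1$, we have $\sum_I\theta^{|I|}\hat g(I)^2\le\|g\|_{1+\theta}^2$.*

We also use the Efron–Stein and Hoeffding inequalities, the Paley–Zygmund inequality $\Pr\{V\ge\mathbb EV/2\}\ge(\mathbb EV)^2/(4\mathbb EV^2)$ for $V\ge0$, and Hölder's inequality in the form

$$
\mathbb E|V|\ge(\mathbb EV^2)^{3/2}/(\mathbb EV^4)^{1/2}.\tag{4}
$$

## B Proof of Lemmas and Theorems

### B.1 Proof of Lemma 1

All suprema are over $\mathcal F_b(P)$. Let $1\le n\le N$.

**Step 1: random signs.** Let $P_j^\pm$, $j\le n$, be probability measures whose average $\bar P$ satisfies $\bar P\le(1+\lambda)P$. Put $D_j=(P_j^+-P_j^-)/2$. We claim that

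$$
\mathbb E\sup_f\sum_j\sigma_jD_jf\le2(1+\lambda)\sqrt{n/N}\,S_N.\tag{5}
$$

Replacing $P_j^\pm$ by $(P_j^\pm+(1+\lambda)P-\bar P)/(1+\lambda)$ reduces the claim to $\lambda=0$ and $\bar P=P$.

Generate $N$ samples from $P$ as follows. For each $i$, draw a uniform index $j_i$ and a uniform sign $s_i$, and then draw $\xi_i\sim P_{j_i}^{s_i}$. Put $V_j=\sum_{i:j_i=j}s_i$ and $\sigma_j=\operatorname{sign}V_j$, breaking ties by fair coins. By symmetry, $\sigma$ is uniform and independent of the indices and of $(|V_j|)_j$. Therefore

$$
\mathbb E\Big[\sum_i(Pf-f(\xi_i))\,\Big|\,\sigma\Big]=-\mathbb E|V_1|\sum_j\sigma_jD_jf.
$$

Since $\mathbb EV_1^2=N/n$ and $\mathbb EV_1^4\le4(N/n)^2$, (4) gives $\mathbb E|V_1|\ge\frac12\sqrt{N/n}$. Jensen's inequality proves (5).

**Step 2: the bound on $S_n$.** Fix $2n$ points $y_j^\pm$ with empirical distribution $\hat P$, and let $Z=\sup_f(P-\hat P)f$. As a function of $b$, this is concave and nondecreasing. Let $\lambda\ge0$ be a supergradient at $b$. Then

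$$(P-\hat P)f-\lambda Pf\le Z-\lambda b$$

for all nonnegative 1-Lipschitz $f$. Taking $f=0$ gives $\lambda b\le Z\le b$. Proposition 1 now gives $\lambda b+\mathsf T((1-\lambda)P,\hat P)\le Z$. This also proves (3), whose other direction is immediate. When $b=\infty$, take $\lambda=0$ and read $0\cdot\infty$ as $0$.

Write an optimal plan as $\frac1{2n}\sum_i\nu_i\otimes\delta_{y_i}$, where $i$ runs over the $2n$ points and $\nu_i$ has mass $m_i\le1$. The probability measures $P_i=\nu_i+(1-m_i)P$ have average $P$. Since $f\ge0$ and $Pf\le b$,

$$
P_if-f(y_i)\le e_i:=\int d(x,y_i)\,d\nu_i(x)+(1-m_i)b,\qquad\frac1{2n}\sum_ie_i\le Z.
$$

Select one point from each pair using $\sigma$. Then

$$
\sum_j\big(Pf-f(y_j^{\sigma_j})\big)\le\sum_je_j^{\sigma_j}-\sum_j\sigma_jD_jf.
$$

By (5), the supremum of the left side has $\sigma$-mean at most $nZ+2\sqrt{n/N}S_N$. Averaging over independent points drawn from $P$ gives

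$$
S_n\le\tfrac12S_{2n}+2\sqrt{n/N}\,S_N.
$$

Both $S_n$ and $S'_n$ are nondecreasing by Jensen's inequality, so the first assertion holds for $n>N/2$. Downward induction proves it for all $n$, because $7/\sqrt2+2<7$.

**Step 3: the bound on $S_n'$.** Let $Z'=\sup_f(\hat P-P)f$. The same argument gives $\lambda\ge0$ with $\lambda b+\mathsf T(\hat P,(1+\lambda)P)\le Z'$. Let $P_i$ be the distribution to which an optimal plan sends $y_i$, and let $c_i$ be the mean distance travelled. The average of the $P_i$ is at most $(1+\lambda)P$, so

$$
\sum_j\big(f(y_j^{\sigma_j})-Pf\big)\le\sum_jc_j^{\sigma_j}+n\lambda b+\sum_j\sigma_jD_jf.
$$

Use (5), $\lambda\le Z'/b$ and $S_N/b=\epsilon N$, and average over the points. This gives

$$
S_n'\le\big(\tfrac12+\epsilon\sqrt{N/n}\big)S_{2n}'+2\sqrt{n/N}\,S_N.
$$

For $n\ge100\epsilon^2N$, the first coefficient is at most $0.6$. Since $0.6\cdot14\sqrt2+2<14$, downward induction gives $S_n'\le14\sqrt{n/N}(S_N+S'_N)$ in this range. This proves the second assertion for such $n$.

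For $1\le n<100\epsilon^2N$, we may assume $\epsilon\le1/10$, since otherwise monotonicity suffices. Compare with $n_0=\lceil100\epsilon^2N\rceil\le\min\{N,200\epsilon^2N\}$ and use $21\sqrt{200}<300$. ∎

### B.2 Proof of Theorem 1

Write $P=P^*$ and $Z_b=\sup_{f\in\mathcal F_b(P)}(P-\hat P_N)f$. For $\kappa>0$, put $Z=\sup_{b>r/\kappa}Z_b/(\kappa b)$. The ratio $Z_b/b$ is nonincreasing, so monotone convergence gives $\mathbb EZ\le1$. For $\kappa=0$, put $Z=Z_\infty/r$, with $0/0=0$. In both cases, every nonnegative $k$-Lipschitz function satisfies

$$
(P-\hat P_N)f\le Z\max\{kr,\kappa Pf\}.\tag{6}
$$

Put $a=2\kappa/\beta\le1/2$ and $s=2Lr/\beta$. Let $f^*$ be the loss of an optimal decision. Since $(\hat P_N-P)f^*$ has mean zero, (6) gives

$$\mathbb E(\hat P_Nf^*-J^*)_+=\mathbb E(J^*-\hat P_Nf^*)_+\le Lr+\kappa J^*.$$

By Markov's inequality, with probability at least $1-\beta$ we have both $Z\le2/\beta$ and $\hat J\le(1+a)J^*+s$. The latter gives the lower endpoint.

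For the upper endpoint, let $k=k_{\tau_\epsilon}$ and $f(\xi)=\sup_z\{h(\hat x_N,z)-kd(\xi,z)\}$. Testing (1) on all measures $\frac1N\sum_i\delta_{z_i}$ gives $\hat P_Nf\le\tau_\epsilon$. Thus $f$ is finite and $k$-Lipschitz, and $f\ge h(\hat x_N,\cdot)\ge0$. By (6), either $Pf\le\tau_\epsilon+2kr/\beta$ or $Pf\le\tau_\epsilon/(1-a)\le(1+2a)\tau_\epsilon$.

Finally, $k\le L$, because an empirical minimizer is feasible in (1) with $k=L$. The length of the interval is therefore at most

$$(3a+2\epsilon)\hat J+2s\le(4.5a+3\epsilon)J^*+5.5s.\qquad∎$$

### B.3 Proof of Theorem 2

By scaling, take $L=1$.

**Step 1: constants and reductions.** Choose a universal integer $q$ and a universal $\epsilon_0>0$ such that

$$
\eta:=21q^{-1/4}+300\epsilon_0\le\frac{10^{-4}}{768C_0}.
$$

Then choose an integer $l_0$ such that $\theta_0:=5\cdot2^{-l_0}\le1/(20q)$.

It suffices to treat $\epsilon\le\epsilon_0$. Indeed, $r>0$ forces $\epsilon<1$. For $\epsilon_0<\epsilon<1$, use the construction for $\epsilon_0$ and multiply both losses by $r/r_N(\epsilon_0;P)\le1$. After dividing $C$ by $\epsilon_0$, the bound on $\epsilon J^*$ holds and $r_N(C\epsilon;Q)=0$.

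Put $b=r/\epsilon$ and $\mathcal F=\mathcal F_b(P)$. In the notation of Lemma 1, $S_N=Nr$. Write $\Sigma=S_N+S_N'$. If $Q\ge P/2$, then $\mathcal F_b(Q)\subset2\mathcal F$, so

$$
\psi_N(b;Q)\le\Psi(Q):=2\sup_{f\in\mathcal F}(Q-P)f+2\,\mathbb E_Q\sup_{f\in\mathcal F}(P-\hat P_N)f.
$$

Hence $Q\in\mathcal N$ whenever $Q\ge P/2$ and $\Psi(Q)\le Cr$.

For signed measures of total mass zero, put $\|\mu\|=\sup_{f\in\mathcal F}|\mu f|$. Draw independent points $Y_j^\pm\sim P$ for $j\le N$, and set

$$
X_j=\tfrac12\big(\delta_{Y_j^+}-\delta_{Y_j^-}\big),\qquad W=\mathbb E_\sigma\Big\|\sum_j\sigma_jX_j\Big\|.
$$

Symmetry, Jensen's inequality and the triangle inequality give $\Sigma/4\le\mathbb EW\le\Sigma$.

The function $\phi(y)=\|\delta_y-P\|$ is 1-Lipschitz. Since $\max_j\|X_j\|\le W$, Jensen's inequality gives $\mathbb E\max_j\phi(Y_j^+)\le2\Sigma$. Put $g=(\phi-10\Sigma)_+$ and $p=P\{g>0\}$. Markov's inequality gives $(1-p)^N\ge4/5$.

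**Step 2: the case $Pg>r/32$.** Here a rare event already gives the lower bound. Let $Q_1=\frac12P+\frac12P(\cdot\mid g=0)$ and $\mathcal Q=\{P,Q_1\}$. Then $Q_1^{\otimes N}\le\frac54P^{\otimes N}$, so the two sample laws have total variation distance at most $1/5$. For $f\in\mathcal F$,

$$
(Q_1-P)f\le\tfrac54\mathbb E_P(\hat P_Nf-Pf)_+=\tfrac54\mathbb E_P(Pf-\hat P_Nf)_+\le\tfrac54r.
$$

The same change of measure bounds the second term of $\Psi$, and so $\Psi(Q_1)\le5r$.

Let the decisions be the mixtures of $f_0=rg/(32Pg)$ and the constant $3r/128$. We have $Pf_0=4r/128$ and $Q_1f_0=2r/128$. The two optimal losses are at most $r$ and differ by $r/128$. The two generalization errors of any decision sum to $r/128$. Le Cam's two-point argument gives (a) and (b), with error $r/256$ and probability $2/5$.

From now on, assume $Pg\le r/32\le\Sigma/(32N)$.

**Step 3: $W$ is large with constant probability.** Define $W_0$ like $W$, but omit each pair with $\max_\pm\phi(Y_j^\pm)>20\Sigma$. An omitted pair has $\|X_j\|\le2g(Y_j^+)+2g(Y_j^-)$. Hence

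$$W\ge W_0,\qquad\mathbb EW_0\ge\Sigma/4-4NPg\ge\Sigma/8.$$

We use the self-bounding property of Rademacher averages (Boucheron et al., 2013). Let $W_0^{(j)}$ also omit pair $j$. Then $0\le W_0-W_0^{(j)}\le20\Sigma$, and $\sum_j(W_0-W_0^{(j)})\le W_0$ by the triangle inequality. Efron–Stein gives $\operatorname{Var}W_0\le20\Sigma\,\mathbb EW_0\le160(\mathbb EW_0)^2$. By Paley–Zygmund,

$$
\Pr\{W\ge\Sigma/16\}\ge1/644.\tag{7}
$$

**Step 4: the distributions.** Put $\theta=\theta_0S_N/\Sigma\le\theta_0$, and define

$$
Q_\sigma=(1-\theta)P+\frac\theta N\sum_j\delta_{Y_j^{\sigma_j}},\qquad\bar Q=\mathbb E_\sigma Q_\sigma.
$$

An observation from $Q_\sigma$ is a fresh draw from $P$ with probability $1-\theta$. Otherwise it is $Y_j^{\sigma_j}$ for a uniform index $j$. Let $A$ be the set of indices used by the $N$ observations. It is independent of $\sigma$ and of the points, and a union bound gives

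$$
\Pr\{I\subset A\}\le\theta^{|I|}\quad\text{for every }I\subset\{1,\dots,N\}.\tag{8}
$$

Given the points, the sample can be simulated from $O=(A,\sigma_A)$. We may therefore give $O$ to every method.

Let $G_1,\dots,G_N$ be independent averages of $q$ uniform signs. Consider three functions of the points:

$$
F_1=\mathbb E_\sigma\Psi(Q_\sigma),\qquad F_2=\mathbb E_{A,\sigma}\Big\|\sum_{j\in A}\sigma_jX_j\Big\|,\qquad F_3=\mathbb E_G\Big\|\sum_jG_jX_j\Big\|.
$$

*Bound on $F_1$.* First, $\mathbb E\sup_f(Q_\sigma-P)f=\theta S_N'/N\le r$. Next, when the points are also random, a sample from $Q_\sigma$ consists of independent draws from $P$, repeated with multiplicities that are independent of their values. Let $n_i$ count the draws of multiplicity at least $i$. Then $n_1\le N$, and $\mathbb En_i\le N\theta^i/i!$ for $i\ge2$. Splitting the sample into these layers and applying Lemma 1,

$$
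N\,\mathbb E\sup_f(P-\hat P_N)f\le\sum_{i\ge1}\mathbb ES_{n_i}\le S_N\Big(1+7\sum_{i\ge2}\sqrt{\theta^i/i!}\Big)\le2S_N.
$$

Thus $\mathbb EF_1\le6r$.

*Bounds on $F_2$ and $F_3$.* A signed sum of $n$ of the $X_j$ has expected norm at most $S_n+S'_n$. Since $\mathbb E|A|\le\theta N\le q^{-1/2}N$, Lemma 1 gives $\mathbb EF_2\le\eta\Sigma$. Given $G$, replace $G_j$ by $\operatorname{sign}G_j$ with probability $|G_j|$ and by zero otherwise. By Jensen's inequality this does not decrease $F_3$. It leaves at most $q^{-1/2}N$ nonzero terms on average, so $\mathbb EF_3\le\eta\Sigma$ too.

Since $3\cdot10^{-4}<1/644$, Markov's inequality and (7) allow us to **fix the points** so that

$$
W\ge\Sigma/16,\qquad F_1\le6\cdot10^4r,\qquad F_2,F_3\le\Sigma/(768C_0).
$$

Call $\sigma$ *good* if $\Psi(Q_\sigma)\le6\cdot10^8r$. A uniform $\sigma$ is good with probability at least $1-10^{-4}$. Let $\mathcal Q=\{Q_\sigma:\sigma\text{ is good}\}$, which lies in $\mathcal N$.

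**Step 5: the losses.** Associate with $f\in\mathcal F$ the vector $(-X_jf)_{j\le N}$. The set of these vectors contains $0$, so its expected Rademacher supremum is at least $W/2$. Choose a finite subset $T\ni0$ with

$$w:=w(T)\ge W/3\ge\Sigma/48.$$

Then $F_2,F_3\le w/(16C_0)$. For each $t\in T$, fix a corresponding $f_t\in\mathcal F$. Put

$$
B=\max_{t\in T}\bar Qf_t,\qquad h_t=f_t+B-\bar Qf_t.
$$

Each $h_t$ is nonnegative and 1-Lipschitz, and

$$
Q_\sigma h_t=B-\frac\theta N\langle\sigma,t\rangle.\tag{9}
$$

Since $Q_\sigma h_t+Q_{-\sigma}h_t=2B$, all expected losses are at most $2B$. Also $B\le b+F_1/2$, so $2\epsilon B\le Cr$.

For nonempty $T'\subset T$, consider the loss $h(x,\cdot)=\sum_{t\in T'}x_th_t$ on the simplex over $T'$. By (9), its optimal value is $B-\frac\theta NM_{T'}(\sigma)$, where $M_{T'}(\sigma)=\max_{t\in T'}\langle\sigma,t\rangle$. Moreover, $\theta w/N\ge\theta_0r/48$. It therefore suffices to prove errors of order $w$ on the scale of $\langle\sigma,t\rangle$.

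Let $\Delta=\max_{t\in T}\|t\|_2$. Since $w\ge\mathbb E\langle\sigma,t\rangle_+$, (4) gives $\Delta\le2\sqrt3\,w$. Efron–Stein gives $\operatorname{Var}M_T\le2\Delta^2$, and so $\mathbb EM_T^2\le25w^2$.

**Step 6: proof of (a).** Take $T'=T$. A rule selects some $\check t\in\operatorname{conv}T$. The signs outside $A$ remain uniform given $O$, so

$$\mathbb E\langle\sigma,\check t\rangle=\mathbb E\sum_{j\in A}\sigma_j\check t_j\le F_2\le w/2.$$

The error $V=M_T(\sigma)-\langle\sigma,\check t\rangle$ thus has mean at least $w/2$. Also $0\le V\le M_T(\sigma)+M_T(-\sigma)$, so $\mathbb EV^2\le100w^2$. Paley–Zygmund gives $\Pr\{V\ge w/4\}\ge1/1600$. Removing the signs that are not good leaves probability at least $1/2000$. This proves (a).

**Step 7: proof of (b) when $\Delta\ge w/1000$.** Take $T'=\{t\}$ with $\|t\|_2=\Delta$. Given $O$, the unknown part of $\langle\sigma,t\rangle$ is the symmetric variable $V=\sum_{j\notin A}\sigma_jt_j$. By (8) and Markov's inequality, its conditional variance is at least $\Delta^2/2$ with probability at least $1/2$. On that event, Paley–Zygmund applied to $V^2$ gives $|V|\ge\Delta/2$ with conditional probability at least $1/12$. By symmetry, every estimator errs by at least $\Delta/2$ with probability at least $1/48$. Restricting to good signs costs at most $10^{-4}$.

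**Step 8: proof of (b) when $\Delta<w/1000$.** Apply Proposition 2 to the vectors obtained from $T$ by replacing each coordinate $t_j$ with $q$ copies of $t_j/q$. Their Rademacher width is at most $F_3$. Summing the copies does not increase $\ell_1$ norms, and it increases $\ell_2$ distances by a factor of at most $\sqrt q$. We obtain $t=u(t)+v(t)$ and partitions $\mathcal A_l$ of $T$ with

$$
\|u(t)\|_1\le w/16,\qquad\sum_l2^{l/2}\operatorname{diam}_2v(H_l(t))\le\sqrt q\,w/16.\tag{10}
$$

We may take $\mathcal A_{l_1}$ to consist of singletons for some sufficiently large $l_1>l_0$.

Fix a maximizer $t(\sigma)$ in $M_T(\sigma)$, and let $\pi$ be its law. Put $a_l=4\theta_02^l=20\cdot2^{l-l_0}$. Grow a random tree whose root, at level $l_0-1$, has label $T$. For $l_0\le l\le l_1$, each node at level $l-1$ has $\lceil e^{a_l}\rceil$ children. Their labels are independent cells of $\mathcal A_l$, drawn from $\pi$ conditioned on the parent's label. The number of nodes at level $l$ lies between $e^{a_l}$ and $e^{2a_l}$.

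Let $T'$ be the set of vectors at the leaves. Define a prior $\nu$ by choosing a uniform leaf $\{t\}$ and then a uniform $\sigma$ subject to $t(\sigma)=t$. We compare $\nu$ with the uniform prior.

*The value is small under the uniform prior.* Fix any tree, and choose a representative $t_H\in H$ of every cell. Along the path $H_{l_0}\supset\dots\supset H_{l_1}=\{t\}$,

$$
t=t_{H_{l_0}}+\big(u(t)-u(t_{H_{l_0}})\big)+\sum_{l=l_0+1}^{l_1}\big(v(t_{H_l})-v(t_{H_{l-1}})\big).
$$

Hoeffding's inequality gives $\Pr\{\langle\sigma,z\rangle>\sqrt{6a_l}\|z\|_2\}\le e^{-3a_l}$. Apply it to the first term at level $l_0$ and to the increments at later levels, and take a union bound over all nodes. By (10), except with probability $\sum_le^{-a_l}<10^{-8}$,

$$
M_{T'}(\sigma)\le\sqrt{120}\,\Delta+\frac w8+\sqrt{48\theta_0q}\,\frac w{16}\le\frac w4.\tag{11}
$$

*The two priors are hard to distinguish.* For a cell $H$ with $\pi(H)>0$, put $g_H=\mathbf 1\{t(\sigma)\in H\}/\pi(H)$ and $\ell_H=\mathbb E[g_H\mid O]$. Conditional expectations and norms here refer to the uniform prior. By (8) and Proposition 3,

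$$
\|\ell_H\|_2^2=\sum_I\Pr\{I\subset A\}\,\hat g_H(I)^2\le\|g_H\|_{1+\theta}^2\le\pi(H)^{-2\theta}.
$$

Concavity then gives

$$\sum_{H\in\mathcal A_l}\pi(H)\|\ell_H\|_2^2\le|\mathcal A_l|^{2\theta}\le e^{a_l/2}.$$

Let $\Lambda_l$ be the average of $\ell_H$ over the nodes at level $l$. As the tree grows, $(\Lambda_l)$ is an $L^2$-valued martingale starting at $1$. The labels at each level are conditionally independent given the previous levels, and each is marginally distributed according to $\pi$. Therefore

$$
\mathbb E_{\rm tree}\|\Lambda_{l_1}-1\|_2^2\le\sum_{l\ge l_0}e^{-a_l}e^{a_l/2}<5\cdot10^{-5}.
$$

The function $\Lambda_{l_1}$ is the likelihood ratio of $O$ under $\nu$ against the uniform prior. So the total variation distance $\mathrm{TV}$ between the two laws of $O$ has mean less than $0.004$.

*The value is large under $\nu$.* Under $\nu$ we have $M_{T'}(\sigma)=M_T(\sigma)$. Let $E$ be the set of signs that are not good or have $M_T(\sigma)<3w/4$. The average of $\nu$ over trees is uniform, so Chebyshev's inequality gives

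$$\mathbb E_{\rm tree}\,\nu(E)\le10^{-4}+32\Delta^2/w^2<0.001.$$

Fix a tree with $\mathrm{TV}+\nu(E)<0.01$.

Suppose an estimator of $M_{T'}(\sigma)$ had error less than $w/4$ with probability at least $0.6$ for every good $\sigma$. Threshold it at $w/2$. By (11), this tests the two priors with total error probability at most $0.801+\nu(E)<1-\mathrm{TV}$, which is impossible. This proves (b). ∎

### B.4 Proof of Theorem 4

Proposition 1 gives

$$
\mathbb E_{\tilde P}[h(\hat x_N,\xi)]\le(1+\epsilon)\mathbb E_{P^*}[h(\hat x_N,\xi)]+L\,\mathsf T(\tilde P,(1+\epsilon)P^*),
$$

$$
J^*\le(1+\epsilon)J^*(\tilde P)+L\,\mathsf T(P^*,(1+\epsilon)\tilde P).
$$

Insert Theorem 1 with $\kappa=\epsilon$. The upper bound follows from $(1+\epsilon)(1+12\epsilon/\beta)\le1+16\epsilon/\beta\le5$ and $(1+\epsilon)(1+16\epsilon/\beta)\le1+21\epsilon/\beta$.

For the lower bound, take $L=1$. Label the two distributions $Q_0,Q_1$ so that $\mathsf T(Q_1,(1+\epsilon)Q_0)\ge\rho_\epsilon/2$. Proposition 1 gives a nonnegative 1-Lipschitz $f$ with

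$$\gamma:=Q_1f-Q_0f\ge\rho_\epsilon/3+\epsilon Q_0f.$$

Let the decisions be the mixtures of $f$ and the constant $Q_0f+\gamma/2$. The two generalization errors of any decision sum to $\gamma/2$. The law of the data does not depend on the target, so for one target the error is at least $\gamma/4$ with probability at least $1/2$. For both targets, $\epsilon J^*(Q)+\rho_\epsilon\le7\gamma/2$. ∎

### B.5 Proof of Theorem 5

Constants here depend on $m$. We use the fact that $\mathbb E[V\omega(V)]\asymp\mu\,\omega(\mu)$ for a binomial variable $V$ with mean $\mu\ge1$, where $0\cdot\omega(0)=0$.

**Upper bound.** If $K=N$, use $r_N(\epsilon)\le r_N(0)$. Otherwise $K=\epsilon^{-2}$. Choose a dyadic side length $s$ with $K\le Ns^m<2^mK$, and put $a=\epsilon/2$. We transport $(1-a)U$ into $\hat U_N$.

In each dyadic cube of side $s$, match as much mass as possible along a multiple of the optimal plan between the two normalized restrictions. The total expected cost is $O(s\,\omega(K))$. Then move up the dyadic tree, matching as much of the remaining mass as possible inside each cube.

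A cube with true mass $p$ and empirical mass $\hat p$ passes source mass $((1-a)p-\hat p)_+$ to its parent. Nothing remains at the root. Since $Np\ge1$,

$$
\mathbb E((1-a)p-\hat p)_+\le\frac{\mathbb E(p-\hat p)^4}{(ap)^3}\le\frac{4p}{a^3(Np)^2}.
$$

The cubes of side $2^ls$ therefore pass up expected mass at most $32\epsilon\,4^{-lm}$. Mass matched in their parents travels at most $\sqrt m\,2^{l+1}s$. The sum of these costs is $O(\epsilon s)$, which is $O(s\,\omega(K))$. By (3), $\psi_N(b)\le\epsilon b/2+O(s\,\omega(K))$. Hence $r_N(\epsilon)=O(s\,\omega(K))$.

**Lower bound.** Let $\gamma>0$ be a small constant, and suppose $\gamma K\ge2^m$. Choose a dyadic $s$ with $\gamma K\le Ns^m<2^m\gamma K$. Inside each dyadic cube of side $s$, take the concentric cube of side $s/2$.

On each inner cube, choose a 1-Lipschitz function of uniform mean zero whose sample mean is minus the Wasserstein distance between the two normalized restrictions. Use zero if the cube contains no sample. These functions are bounded by $\sqrt m\,s/2$, and distinct inner cubes are at least $s/2$ apart. After division by $2\sqrt m$, they extend to a single 1-Lipschitz function $g$ with $|g|\le s/4$. It depends only on the samples in the inner cubes.

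Since $g+s/4\in\mathcal F_s(U)$, conditioning on those samples gives

$$
\psi_N(s;U)\ge c_m\,s\,\omega(\gamma K)-\frac{s}{4\sqrt N}.
$$

The last term accounts for the fluctuation of the empirical mass outside the inner cubes, and $c_m$ does not depend on $\gamma$.

Now $\omega(\gamma K)\ge\gamma^{-1/2}\max\{\epsilon,N^{-1/2}\}$. For $\gamma$ small enough, it follows that $\psi_N(s)\ge c_ms\,\omega(\gamma K)/2>\epsilon s$. By (6), $\psi_N(s)\le\max\{r_N(\epsilon),\epsilon s\}$. Hence

$$r_N(\epsilon;U)\ge\psi_N(s;U)\gtrsim_m(K/N)^{1/m}\omega(K).\qquad∎$$
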